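# Learning the Whole Tradeoff Surface at the Optimal Rate

Claude

*Autonomous unpublished manuscript*

This paper determines how many examples are needed to learn the entire tradeoff surface of $k$ objectives over $m$ tasks to relative accuracy. For binary classifiers of VC dimension $d$, with error measured in the $\ell_p$ norm at accuracy $\alpha$, scale $\nu$ and confidence $1-\delta$, the optimal total sample size is

$$\Theta\left(\frac{k^{1/p}}{\alpha^2\nu}\Big(d\min\{p,\ln(e+k/d)\}+\ln\frac1\delta\Big)\right).$$

The upper bound holds for every $\nu$, given at least seven examples per task. The lower bound matches it for every $p$ when $\nu\le 1/k$, and for every $\nu\le\sqrt k$ in the Euclidean case. No learner that returns the empirically efficient hypotheses attains this rate.

## 1 Introduction

A learner with one objective returns one predictor. A learner with conflicting objectives must return many, and it must say what each of them costs. Bagherjeiran [4] studied this problem for $k$ bounded losses and $m$ tasks with $n$ examples each. His main result, Theorem 2.5 of [4], uses the relative distance

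$$d_\nu[u,v]=\frac{\|u-v\|_2}{\|u\|_2+\|v\|_2+\nu}.$$

In our notation, it says that with probability $1-\delta$ every empirical loss vector is within $\alpha$ of its expectation, provided

$$n\ \ge\ \max\left\{\frac{8\sqrt k}{\alpha^2\nu m}\ln\frac{4\,\mathcal C(\alpha\nu/8)}{\delta},\ \frac{2k}{\alpha^2\nu}\right\},$$

where $\mathcal C$ is a covering number.

This bound has two weaknesses. The second term is linear in $k$ and does not shrink as tasks are added. The first term, for VC dimension $d$, contains the factor $d\ln(\sqrt k/(\alpha\nu))$.

The first weakness is easy to repair. The second is not, because a logarithm is unavoidable for any learner that outputs members of the class. Even for one task and one objective, it was fully removed only in 2026, by Mathiasen, Qian and Zhivotovskiy [11]. Their guarantee concerns a single predictor. We remove the logarithm for all points of the tradeoff surface at once, and we find what the additional objectives cost.

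### 1.1 Contributions

- **Upper bound.** In the Euclidean setting of [4], $O\big(\sqrt k\,(d+\ln(1/\delta))/(\alpha^2\nu)\big)$ examples in total suffice for binary classification. Theorem 2.1, our main result, covers every $\ell_p$ norm.
- **Lower bounds.** Theorem 2.3 shows that this rate is optimal and that empirically efficient learning misses it.
- **Two-sided bound.** Theorem 2.4 removes the term $2k/(\alpha^2\nu)$ from the original theorem, for arbitrary loss classes.

### 1.2 Road map

Section 1.3 defines the learning problem. Section 2 states the results and then proves them. Section 3 compares them with earlier work, and Section 4 lists their limitations.

### 1.3 Framework

An example is a pair $z=(x,y)$, where the input $x\in\mathcal X$ records its task. We draw $n$ independent examples from each of the tasks $T_1,\dots,T_m$ and put $P=\frac1m\sum_tT_t$. We write $Pf$ for the mean of $f$ under $P$.

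A hypothesis $h\in\mathcal H$ maps inputs to a finite set $\mathcal A$ of predictions, so it consists of one classifier per task. Predicting $a$ on $z$ incurs a known, arbitrary loss vector $l(a,z)\in[0,1]^k$. The expected loss of a possibly randomized predictor $g$ is $L(g)=\mathbb E_{z\sim P}\,l(g(x),z)$. To avoid questions of measurability, we take $\mathcal H$ to be countable.

Inequalities between vectors are coordinatewise. The letters $C$ and $c$ denote positive universal constants that may change between occurrences.

(1.1) **Definition**: For an integer $d\ge1$, the class $\mathcal H$ has *dimension at most $d$* if, for every $s\ge d$, it has at most $(es/d)^d$ restrictions to any $s$ inputs.

By Sauer's lemma, this holds for binary classes of VC dimension at most $d$.

(1.2) **Definition**: Fix $1\le p\le\infty$, $0<\alpha<1$ and $\nu>0$. Write $u\preceq v$ if
$$\|(u-v)_+\|_p\le\alpha(\|v\|_p+\nu).$$
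A *report* is a set of pairs $(g,u)$, where $g$ is a randomized predictor and $u\in\mathbb R_+^k$. It is *correct* if it is

- *valid*: $L(g)\preceq u$ for every pair, and
- *complete*: for every $h\in\mathcal H$, some pair has $u\preceq L(h)$.

A user can therefore inspect a correct report, choose any tradeoff afterwards, and rely on the stated cost.

For $p=2$, the inequality $d_\nu[u,v]\le\alpha/3$ implies both $u\preceq v$ and $v\preceq u$. The theorem of [4] thus gives a sample size at which the empirically efficient hypotheses, with their empirical losses, form a correct report.

## 2 Theory

Throughout this section,
$$\kappa=\min\{p,\ \ln(e+k/d)\}.$$

### 2.1 Sample Complexity Results

#### 2.1.1 Upper Bounds

(2.1) **Theorem**: Let $|\mathcal A|=2$, let $\mathcal H$ have dimension at most $d$, and let $0<\delta<1$. Suppose that $n\ge7$ and
$$mn\ \ge\ C\,\frac{k^{1/p}}{\alpha^2\nu}\Big(d\kappa+\ln\frac1\delta\Big).$$
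The learner of Section 2.2.2 assigns a pair $(g_h,u_h)$ to every $h\in\mathcal H$. With probability at least $1-\delta$, simultaneously for all $h$,
$$\|(L(g_h)-u_h)_+\|_p\le\alpha\nu,\qquad \|(u_h-L(h))_+\|_p\le\alpha(\|L(h)\|_p+\nu).$$
In particular, its report is correct. The same holds for any finite $\mathcal A$ if, in addition, $mn\ge Cd\,(k^{1/p}/\nu)\ln(e+k^{1/p}/\nu)$.

Proof: See Section 2.2.2.

At some extra cost, each objective can be measured against its own size.

(2.2) **Corollary**: Let $|\mathcal A|=2$, $\nu\le1$, $n\ge7$ and
$$mn\ge\frac{C}{\alpha^2\nu}\Big(d+k\ln\big(2+\log_2\tfrac1\nu\big)+\ln\frac1\delta\Big).$$
There is a learner whose report has the following properties with probability at least $1-\delta$. Every pair has $L(g)\le u$. For every $h\in\mathcal H$, some pair has $u\le(1+\alpha)L(h)+\alpha\nu\mathbf 1$.

Proof: See Section 2.2.2.

#### 2.1.2 Lower Bounds

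(2.3) **Theorem**: Let $\alpha\le1/200$, $\delta\le1/8$ and $\nu\le k^{1/p}$. Suppose that a learner is correct with probability at least $1-\delta$ on every binary problem with $m$ tasks, $k$ objectives and VC dimension at most $d$. Then $mn\,\alpha^2\nu/k^{1/p}$ is at least

- (a) $c\,(d+\ln(1/\delta))$;
- (b) $c\,d\kappa$, if $\nu\le k^{1/p-1}$;
- (c) $c\,d\ln(k^{1/p}/\nu)$, if the reported predictors always belong to $\mathcal H$.

Proof: See Section 2.2.3.

Part (a) matches Theorem 2.1 for every fixed finite $p$. Parts (a) and (b) together match it uniformly in $p$.

#### 2.1.3 Two-Sided Bounds

The last result needs no assumption on the predictions.

(2.4) **Theorem**: Let $\mathcal F$ be a countable class of functions from examples to $[0,1]^k$. Suppose that it has an $\epsilon$-cover of size at most $\mathcal C(\epsilon)$ in the metric $Q\|f-f'\|_2$, for every finitely supported distribution $Q$ that weights the tasks equally. Let $\hat P$ be the empirical distribution of the sample. If
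$$n\ge\frac{13\sqrt k}{\alpha^2\nu m}\ln\frac{4\,\mathcal C(\alpha\nu/8)}\delta,$$
then $\sup_f d_\nu[\hat Pf,Pf]\le\alpha$ with probability at least $1-\delta$.

Proof: See Section 2.2.4.

### 2.2 Proof of Theorems

We use the normalized quantities
$$\|v\|=k^{-1/p}\|v\|_p,\qquad \tau=k^{-1/p}\nu,\qquad D=d\kappa+\ln(1/\delta).$$
A *block* consists of $N$ independent examples, equally many from each task. Its empirical distribution $\hat P$ has mean $P$. A *slack* is a random variable $W\ge0$ with $\Pr(W>s)\le e^{-s}$ for all $s\ge0$.

#### 2.2.1 Background

We need three tools. They are not claimed as contributions, but we prove them in the forms we use. For one measure, the first is the packing bound of Dudley and Haussler [6, 8].

(2.5) **Lemma**: Let $\rho=(\rho_1,\dots,\rho_k)$ be finite measures on $\mathcal X$, and let $0<\epsilon\le1/2$. Then $\mathcal H$ has a partition into at most $\epsilon^{-Cd\kappa}$ cells such that
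$$\|\rho(h\ne h')\|\le\epsilon\|\rho(\mathcal X)\|$$
whenever $h$ and $h'$ share a cell.

Proof: We first seek cells on which $\rho_i(h\neq h')\le\epsilon\rho_i(\mathcal X)$ for every $i$. For this we may assume that each $\rho_i$ is a probability measure.

*The case $k\le d$.* Let $\mathcal G\subseteq\mathcal H$ be finite, with $\max_i\rho_i(h\ne h')>\epsilon/2$ for distinct members. It suffices to prove $|\mathcal G|\le\epsilon^{-Cd}$, since a maximal such set gives the partition.

For each $i$, draw an infinite list of independent points from $\rho_i$. For each $h\in\mathcal G$, start at the top of these lists with $V=\mathcal G$, and repeat the following step at most $s\ge d$ times.

- Let $f(x)$ be the fraction of $V$ that disagrees with $h$ at $x$. If $\int f\,d\rho_i\le\epsilon/4$ for all $i$, stop.
- Otherwise take the first violating $i$ and the next unused point of list $i$. Delete from $V$ the members that disagree with $h$ there.

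The final set $V(h)$ contains $h$. It is determined by the number of points used from each list and by the values of $h$ on them. Given the lists, the number of possible final sets is therefore at most
$$\binom{s+k}{k}(es/d)^d\le M:=(2es/d)^{2d}.$$

If $h$ and $h'$ stop early with the same $V$, the triangle inequality, averaged over $V$, gives $\rho_i(h\ne h')\le\epsilon/2$ for all $i$. Hence $h=h'$, and at most $M$ runs stop early.

Suppose $|\mathcal G|\ge2M$. Then the set $\mathcal G'$ of hypotheses that make all $s$ steps has at least $|\mathcal G|/2$ members. Group them by their final sets. Each group lies inside its final set, so Cauchy–Schwarz gives
$$\sum_{h\in\mathcal G'}|V(h)|\ge\frac{|\mathcal G|^2}{4M}.$$
Each step uses a fresh point and multiplies $|V|$ by at most $1-\epsilon/4$ in conditional expectation. The left side therefore has mean at most $|\mathcal G|^2e^{-\epsilon s/4}$. It follows that $e^{\epsilon s/4}\le4M$, which is false for $s=d\lceil C/\epsilon^2\rceil$ with $C$ large. For this $s$ we obtain $|\mathcal G|<2M\le\epsilon^{-Cd}$.

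*The case $k>d$.* Apply the first case to the single measure $k^{-1}\sum_i\rho_i$, with accuracy $\epsilon d/(2k)$. Fix a member $h_0$ of each cell. For $h$ in that cell, the set $I(h)=\{i:\rho_i(h\ne h_0)>\epsilon/2\}$ has at most $d$ elements. Split the cell by $I(h)$ into at most $(ek/d)^d$ parts. On each part, apply the first case to the measures indexed by $I(h)$.

In both cases there are at most $((e+k/d)/\epsilon)^{Cd}$ cells. This proves the lemma when $\kappa=\ln(e+k/d)$.

If $\kappa=p$, apply the first case to the single measure $\tilde\rho=k^{-1}\sum_i\rho_i(\mathcal X)^{p-1}\rho_i$, with accuracy $\epsilon^p$. This suffices because $\|\rho(E)\|^p\le\tilde\rho(E)$ for every set $E$, with equality for $E=\mathcal X$. □

The second tool combines chaining with offset symmetrization [10]. It is a localized form of the bound of Li, Long and Srinivasan [9]. For a function $w(a,z)\in[0,1]$, write $w_h(z)=w(h(x),z)$ and $\bar w(z)=\max_aw(a,z)$.

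(2.6) **Lemma**: Fix $w$ and $\gamma,\theta\in(0,1]$. There is a slack $W$ such that, for all $h\in\mathcal H$,
$$|\hat Pw_h-Pw_h|\le\gamma\,(Pw_h+\theta P\bar w)+\frac{C\,(d\ln(e/\theta)+W)}{\gamma N}.$$

Proof: Let $Z_1,\dots,Z_N$ be the block, let $\sigma_j$ be independent random signs, and put $\eta=\gamma/3$. Define
$$\Psi_\pm=\sup_h\big[\pm(\hat P-P)w_h-\eta(\hat P+P)w_h\big],\qquad \Phi=\sup_h\sum_j(\sigma_j-\eta)w_h(Z_j).$$
Use Jensen's inequality to replace $P$ by an independent block, swap corresponding examples at random, and apply Cauchy–Schwarz. This gives $\mathbb Ee^{\eta N\Psi_\pm/2}\le\mathbb Ee^{\eta\Phi}$.

Condition on the block, and put $M=\sum_j\bar w(Z_j)$ and $R=d/\gamma^2$. The distance
$$\sum_j\bar w(Z_j)\,1\{h(x_j)\ne h'(x_j)\}$$
bounds both the $\ell_1$ distance and the squared $\ell_2$ distance between $w_h$ and $w_{h'}$ on the block. By Lemma 2.5 for one measure, there are $4^{-s}R$-nets $\mathcal N_s$, $s\ge0$, with
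$$\ln|\mathcal N_s|\le Cd\,(s+\ln(e+M/R)).$$
For some finite $S$, every hypothesis is at distance zero from $\mathcal N_S$.

Link each member of $\mathcal N_s$ to a nearest member of $\mathcal N_{s-1}$. Let $X_0$ be the maximum that defines $\Phi$, restricted to $\mathcal N_0$. For $s\ge1$, let $X_s$ be the maximum of $\sum_j\sigma_j(w_h-w_{h'})(Z_j)$ over the links $(h,h')$ leaving $\mathcal N_s$. A chain of links has length at most $2R$, so
$$\Phi\le2\eta R+\sum_{s=0}^SX_s.$$
From $\cosh t\le e^{t^2/2}$ and $w^2\le w$ we get
$$\mathbb E_\sigma e^{2\eta X_0}\le|\mathcal N_0|,\qquad \mathbb E_\sigma e^{2^{s+1}\eta X_s}\le|\mathcal N_s|e^{8\eta^2R}\quad(s\ge1).$$
Hölder's inequality with exponents $2^{s+1}$ now gives $\mathbb E_\sigma e^{\eta\Phi}\le(e+M/R)^r$ for a fixed integer $r\le Cd$.

Since $M$ is a sum of independent $[0,1]$ variables, $\mathbb EM^r\le\mathbb EM\cdot\mathbb E(M+1)^{r-1}$. By induction, $(\mathbb EM^r)^{1/r}\le\mathbb EM+r$. Minkowski's inequality then gives
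$$\ln\mathbb Ee^{\eta\Phi}\le Cd\ln(e+y),\qquad y=\gamma^2NP\bar w/d.$$
By Markov's inequality, there is a slack $W$ with $\max\Psi_\pm\le C(d\ln(e+y)+W)/(\gamma N)$.

Rearranging the definition of $\Psi_\pm$ gives $|\hat Pw_h-Pw_h|\le\gamma Pw_h+\frac32(\max\Psi_\pm)_+$. Finally, use $\ln(e+y)\le\ln(eb)+y/b$ with $b=C/\theta$. □

The third tool says that two independently trained hypotheses overfit little on the inputs where they agree. Its proof follows the moment argument of Rawal and Zhivotovskiy [14], who treat zero training error and identically distributed examples.

(2.7) **Lemma**: Fix $w$. Let $h,h'\in\mathcal H$ be chosen by the same deterministic rule from independent blocks $\hat P,\hat P'$. There is a slack $W$ such that
$$P\big[w_h1\{h=h'\}\big]\le C\Big(\hat Pw_h+\hat P'w_{h'}+\frac{d+W}N\Big).$$

Proof: Define a finite measure on $\mathcal X\times\mathcal A$ by
$$\mu(A)=N\sum_aP[w(a,z)1_A(x,a)].$$
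Fix an integer $t\ge0$. Let $B$ be the graph of $h$ if $N\hat Pw_h\le t$, and the empty set otherwise. Define $B'$ from the second block in the same way.

Let $E$ be an event of probability $v>0$, and put $q(\omega)=\Pr(\omega\in B\mid E)$. For $\theta\in(0,1]$, the set $A=\{q\ge\theta\}$ is deterministic. Apply Lemma 2.6 to $w1_A$, with parameters $1/2$ and $\theta/2$. For some slack $W'$,
$$\mu(A\cap B)\le2t+\tfrac\theta2\mu(A)+C(d\ln(e/\theta)+W').$$
Given $E$, the left side has mean at least $\theta\mu(A)$, while $W'$ has mean at most $1+\ln(1/v)$. Hence
$$\mu(q\ge\theta)\le C\theta^{-1}\big(t+d\ln(e/\theta)+\ln(1/v)\big).$$
Integrating against $\frac32\theta^{1/2}d\theta$ gives
$$\int q^{3/2}d\mu\le C(t+d+\ln(1/v)).\tag{2.8}$$

Let $v_j=\Pr(\omega_1,\dots,\omega_j\in B)$ and $I_j(\lambda)=\int v_j^\lambda\,d\mu^{\otimes j}$, with $I_0=1$. Fix an integer $r\ge1$ and put $K=t+d+2r$. Note that $t+d+\ln(1/v)\le Kv^{-1/K}$. Applying (2.8) with $E=\{\omega_1,\dots,\omega_j\in B\}$, we obtain
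$$I_{j+1}(\lambda)\le CK\,I_j(\lambda-1/K)\qquad(\lambda\ge3/2).$$
Since $r/K\le1/2$, we may iterate $r$ times from $\lambda=2$. By independence of $B$ and $B'$,
$$\mathbb E\,\mu(B\cap B')^r=I_r(2)\le(CK)^r.$$

Given $s\ge0$, take $r=\lceil s\rceil+t+1$, apply Markov's inequality, and sum over $t$. With probability at least $1-e^{-s}$, we have $\mu(B\cap B')\le C(t+d+s)$ for every $t$. Now choose $t=\lceil N\max\{\hat Pw_h,\hat P'w_{h'}\}\rceil$. □

#### 2.2.2 Upper Bounds

**The Learner**

The learner first finds a rough fallback predictor. It then repairs each hypothesis, following it only where two independently trained neighbours confirm its prediction. Closeness is measured by the loss of the fallback, so switching to the fallback elsewhere costs little.

Put
$$\beta=\alpha/C_1,\qquad J=\lceil\log_2(1/\beta)\rceil,\qquad \gamma_j=\beta2^{j/2}\quad(1\le j\le J),$$
where $C_1\ge2$ is a large constant. Then $\gamma_j\le\sqrt{2\beta}\le1$. Split the sample into seven blocks of size $N=m\lfloor n/7\rfloor$, with empirical losses $\hat L_1,\dots,\hat L_7$. Break ties by a fixed ordering of $\mathcal H$.

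1. **Fallback.** Minimize $\|\hat L_b\|$ over $\mathcal H$ for $b=1,2,3$, and let $g_0$ be the majority vote of the minimizers. If $|\mathcal A|>2$, let $g_0$ be the first minimizer.

2. **Cells.** Let $\rho(E)=P[l(g_0(x),z)1_E(x)]$, and let $\hat\rho$ be its empirical version on block 4. Apply Lemma 2.5 with $\epsilon=2^{-1},\dots,2^{-J}$ and take common refinements. This gives nested partitions $\mathcal Q_1,\dots,\mathcal Q_J$ with $\ln|\mathcal Q_j|\le Cd\kappa j^2$. Within a cell of $\mathcal Q_j$,
$$\|\hat\rho(h\ne h')\|\le2^{-j}\|\hat\rho(\mathcal X)\|.$$

3. **Neighbours.** In each cell $Q$, let $h_Q$ minimize $\|\hat L_5\|$ and let $h'_Q$ minimize $\|\hat L_6\|$. Put $\hat a_Q=\hat L_5(h_Q)+\hat L_6(h'_Q)$.

4. **Repair.** Let $Q_1\supseteq\dots\supseteq Q_J$ be the cells containing $h$. Level $j$ *confirms* $x$ if $h(x)=h_{Q_j}(x)=h'_{Q_j}(x)$. Let $E_j$ be the set of inputs first confirmed at level $j$. On $E_j$, the predictor $g_h$ follows $h$ with probability $(1-\gamma_j)^2$. In all other cases it follows $g_0$.

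5. **Report.** Let $F_j$ be the set of inputs that level $j$ does not confirm, and let $F_0=\mathcal X$. Let $L^j=P[l(h(x),z)1_{E_j}(x)]$, and let $\hat L^j$ be its empirical version on block 7. With a constant $C_0$ fixed below, put
$$b_h=\hat\rho(F_J)+\sum_{j=1}^J\gamma_j\big(\hat\rho(F_{j-1})+2^{-j}\hat a_{Q_j}\big),\qquad u_h=\sum_{j=1}^J(1-\gamma_j)\hat L^j+C_0b_h.$$

The vector $u_h$ depends on $h$ only through $Q_J$ and the values of $h$ on the sample. It therefore takes finitely many values. Keeping one pair for each undominated value preserves correctness.

**Proof of Theorem 2.1**

The constants $C$ below do not depend on $C_1$. By the assumed sample size, $N\ge D/(\beta^2\tau)$.

For $Q=\mathcal H$ and for every cell $Q$, fix $h_Q^*\in Q$ with $\|L(h_Q^*)\|\le\inf_Q\|L\|+\tau$. This choice depends only on $Q$.

*Step 1: estimates.* We apply Lemmas 2.6 and 2.7 to each objective, conditionally on the earlier blocks. If each cell has a slack $W_Q$, a union bound shows that
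$$\max_j\max_{Q\in\mathcal Q_j}\big(W_Q-\ln|\mathcal Q_j|-j\big)_+$$
is also a slack. One slack therefore serves all cells, at an additive price $Cd\kappa j^2$ on level $j$.

With this convention, the whole proof uses a bounded number of slacks per objective. Let $W_i$ be their sum for objective $i$, and define $\xi\in\mathbb R^k$ by $\xi_i=(d\kappa+W_i)/N$. We have four estimates.

(i) For a fixed predictor $f$, Lemma 2.6 with $w(a,z)=l_i(f(x),z)$, $\gamma=1/4$ and $\theta=1$ gives
$$\hat L_b(f)\le2L(f)+C\xi,\qquad L(f)\le2\hat L_b(f)+C\xi.$$
We use this for $h^*_{\mathcal H}$ on blocks 1–3 and for $g_0$ on block 4. We also use it for each $h_Q^*$, $Q\in\mathcal Q_j$, on blocks 5 and 6, with $j^2\xi$ in place of $\xi$.

(ii) The indicators $1\{h\ne h'\}$ have at most $(es/d)^{2d}$ restrictions to $s\ge d$ inputs, so their class has dimension at most $8d$. Apply Lemma 2.6 to this class, with $w(a,z)=a\,l_i(g_0(x),z)$, $\gamma=1/2$ and $\theta=\beta$. Since $\ln(e/\beta)\le1/\beta$, all $h,h'$ satisfy
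$$\rho(h\ne h')\le2\hat\rho(h\ne h')+\beta\rho(\mathcal X)+C\xi/\beta.$$

(iii) For $Q\in\mathcal Q_j$, Lemma 2.7 gives
$$a_Q:=P\big[l(h_Q(x),z)1\{h_Q=h_Q'\}\big]\le C(\hat a_Q+j^2\xi).$$

(iv) Fix $Q_j\in\mathcal Q_j$, which determines $Q_1,\dots,Q_{j-1}$. Let $w(a,z)=l_i(a,z)$ if $j$ is the first level whose two neighbours both predict $a$ at $x$, and let $w(a,z)=0$ otherwise. For $h\in Q_j$ we have $Pw_h=L_i^j$. Moreover $P\bar w\le(a_{Q_j})_i$.

Apply Lemma 2.6 on block 7, with $\gamma=\gamma_j$ and $\theta=2^{-j}$, and then use (iii). For all $h$ and $j$,
$$(1-\gamma_j)L^j-\varepsilon_j\le\hat L^j\le(1+\gamma_j)L^j+\varepsilon_j,\qquad \varepsilon_j=C\gamma_j2^{-j}\hat a_{Q_j}+\frac{Cj^2\xi}{\gamma_j}.$$
Since $\sum_jj^22^{-j/2}$ converges, $\sum_j\varepsilon_j\le Cb_h+C\xi/\beta$.

*Step 2: the size of $\xi$.* Let $r=\lceil\min\{p,\ln k\}+\ln(1/\delta)\rceil$. Since $d\ln(e+k/d)\ge\ln k$, we have $r\le2D$. Either $r\ge p$ or $r\ge\ln k$, and in both cases
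$$\|W\|\le e\Big(k^{-1}\sum_iW_i^r\Big)^{1/r}.$$
Also $\mathbb EW_i^r\le(Cr)^r$. By Markov's inequality, with probability at least $1-\delta$,
$$\|\xi\|\le CD/N\le C\beta^2\tau.\tag{2.9}$$
We work on this event and fix any $h\in\mathcal H$.

*Step 3: validity.* We have $E_j\subseteq F_{j-1}$, and inputs that are never confirmed lie in $F_J$. Therefore
$$L(g_h)\le\sum_j(1-\gamma_j)^2L^j+\sum_j2\gamma_j\rho(F_{j-1})+\rho(F_J).\tag{2.10}$$
By (iv), the first sum is at most $\sum_j(1-\gamma_j)\hat L^j+Cb_h+C\xi/\beta$.

For $j\ge1$, the set $F_j$ is the union of $\{h\ne h_{Q_j}\}$ and $\{h\ne h'_{Q_j}\}$. Estimates (i) and (ii) thus give, for $0\le j\le J$,
$$\rho(F_j)\le4\hat\rho(F_j)+4\beta\hat\rho(\mathcal X)+C\xi/\beta.$$
We also have $\sum_j\gamma_j\le C$ and $\beta\hat\rho(\mathcal X)\le b_h$. The last two terms of (2.10) are therefore at most $Cb_h+C\xi/\beta$.

Choose $C_0$ to be the total coefficient of $b_h$ in these two bounds. Then $L(g_h)\le u_h+C\xi/\beta$, and (2.9) gives
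$$\|(L(g_h)-u_h)_+\|\le C\beta\tau.$$

*Step 4: completeness.* The sets $E_j$ are disjoint and $(1-\gamma_j)(1+\gamma_j)\le1$. By (iv),
$$u_h\le L(h)+Cb_h+C\xi/\beta.$$
By construction of the cells, $\|\hat\rho(F_j)\|\le2^{1-j}\|\hat\rho(\mathcal X)\|$. Since $2^{-J}\le\beta$ and $\sum_j\gamma_j2^{-j}\le3\beta$,
$$\|b_h\|\le C\beta\Big(\|\hat\rho(\mathcal X)\|+\max_j\|\hat a_{Q_j}\|\Big).$$
We show that both terms in parentheses are at most $C(\|L(h)\|+\tau)$.

For the second term, compare the two neighbours with $h^*_{Q_j}$. Since $h\in Q_j$, estimate (i) gives
$$\|\hat a_{Q_j}\|\le4(\|L(h)\|+\tau)+CJ^2\|\xi\|.$$
By (2.9), $J^2\|\xi\|\le C\tau$.

For the first term, (i) gives $\hat\rho(\mathcal X)\le2L(g_0)+C\xi$, so it suffices to bound $\|L(g_0)\|$. By comparison with $h^*_{\mathcal H}$, each of the three initial minimizers has training loss of norm at most $C(\|L(h)\|+\tau)$.

- If $|\mathcal A|=2$, then at every input $g_0$ equals the common prediction of two minimizers. Applying Lemma 2.7 to the three pairs gives the bound.
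- If $|\mathcal A|>2$, apply Lemma 2.6 on block 1, with $w=l_i$, $\gamma=1/2$ and $\theta=\min\{1,\tau\}$. The additional sample size condition gives $L(g_0)\le2\hat L_1(g_0)+C\tau\mathbf 1+C\xi$, and the bound follows again.

Altogether,
$$\|(u_h-L(h))_+\|\le C\beta(\|L(h)\|+\tau).$$
Taking $C_1$ large and multiplying by $k^{1/p}$ proves both inequalities of the theorem. □

**Proof of Corollary 2.2**

We use a geometric grid, as in [12]. Let $\sigma$ range over the vectors whose coordinates have the form $2^s\nu$, with $0\le s\le\lceil\log_2(1/\nu)\rceil$. There are at most $G=(2+\log_2(1/\nu))^k$ such vectors.

For each $\sigma$, apply Theorem 2.1 to the losses $\nu l_i/\sigma_i$, with $p=\infty$, accuracy $\alpha/6$ and failure probability $\delta/G$. The sample is large enough because $d\kappa\le d+k$. Replace each reported coordinate $u_i$ by $\sigma_i(u_i/\nu+\alpha/6)$, and pool the reports. Then every pair has $L(g)\le u$.

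Given $h$, choose $\sigma$ with $L(h)\le\sigma\le2L(h)+\nu\mathbf 1$. The corresponding pair has
$$u\le L(h)+\alpha\sigma/2\le(1+\alpha)L(h)+\alpha\nu\mathbf 1.\qquad\square$$

#### 2.2.3 Lower Bounds

**Proof of Theorem 2.3**

We use identical tasks and hypotheses that ignore the task. Write $g(x)$ for the probability that $g$ predicts 1, averaged over the tasks. Any probability not assigned below goes to one extra input, where the label is fixed and all losses vanish. Put $\eta=100\alpha\le1/2$.

If a correct report contains $(g,u)$ with $u\preceq v$ and $\|v\|\le\tau$, then $\|u\|\le2\tau$. Consequently
$$\|(L(g)-v)_+\|\le5\alpha\tau.\tag{2.11}$$

We use Fano's inequality in the following form. Let $V$ be uniform on a finite set, and let the examples have law $P_V$. Suppose an estimate is close to $V$ with probability at least $1/2$, while each fixed guess is close with probability at most $q$. Then, for any reference law $P_*$,
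$$mn\max_V\mathrm{KL}(P_V\|P_*)\ge\tfrac12\ln(1/q)-\ln2.\tag{2.12}$$
In each construction, $P_*$ is obtained by setting $\eta=0$. Bounding KL by $\chi^2$ gives $\mathrm{KL}(P_V\|P_*)\le\tau\eta^2$ each time.

*(a)* This is the standard scalar construction. Take $d$ inputs of mass $\tau/d$ and all classifiers on them. Let every objective be $1\{a\ne y\}$. For $V\in\{0,1\}^d$, let $y=V_x$ with probability $(1+\eta)/2$.

The best loss is $v=\frac\tau2(1-\eta)\mathbf 1$. Choose a reported pair with $u\preceq v$. If the report is correct, such a pair exists, and (2.11) gives
$$d^{-1}\sum_x|g(x)-V_x|\le1/20.$$
Rounding $g$ therefore recovers $V$ with at most $d/4$ errors. By Hoeffding's inequality we may take $q=e^{-d/8}$, so $mn\tau\eta^2\ge d/16-\ln2$.

The same estimate distinguishes the two constant vectors $V$, with each error probability at most $\delta$. Their laws have divergence at most $3\tau\eta^2$ per example. The Bretagnolle–Huber inequality gives $2\delta\ge\frac12\exp(-3mn\tau\eta^2)$. Hence $9mn\tau\eta^2\ge\ln(1/\delta)\ge3\ln2$. Combining the two bounds proves (a).

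*(b)* By (a), we may assume $\kappa\ge10$. Put $R=\lfloor e^\kappa/4\rfloor$, so that $Rd\le k/2$. Take a $d\times R$ grid of inputs, each of mass $\tau\le1/k$. The hypotheses are the indicators $h_V$ of sets $V$ with one point in each row. This class has VC dimension at most $d$.

Each grid point $x'$ owns $\lfloor k/(2Rd)\rfloor$ objectives, all equal to $(1-a)1\{x=x'\}$. The remaining objectives, at least half of the total, equal $ay$. Under $P_V$, let
$$\Pr(y=1\mid x)=\frac{1-\eta1_V(x)}{2d}.$$
Let $v_V$ be the loss of $h_V$ under $P_V$. Then $\|v_V\|\le\tau$.

As the estimate, choose any $V'$ for which some reported pair $(g,u)$ has $u\preceq v_{V'}$. If the report is correct, such a $V'$ exists, and (2.11) holds with $v=v_{V'}$.

The objectives owned by points of $V'$ form a fraction at least $1/(4R)\ge e^{-p}$ of all objectives, and $v_{V'}$ vanishes on them. So (2.11) gives
$$\frac1d\sum_{x\in V'}(1-g(x))\le5e\alpha\le14\alpha.$$
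The expected value of the objective $ay$ for $g$ is then at least
$$\frac\tau2\Big(1-14\alpha-\eta\frac{|V\cap V'|}d\Big).$$
By (2.11), it is also at most $\frac\tau2(1-\eta)+10\alpha\tau$. Hence $|V\cap V'|\ge d/2$.

A fixed guess achieves this overlap with probability at most $q=2^dR^{-d/2}$. By (2.12),
$$mn\tau\eta^2\ge\tfrac d4\ln(R/4)-\ln2\ge d\kappa/10.$$

*(c)* By (a), we may assume $\ln(1/\tau)\ge10$. Use the same class with $R=\lfloor1/\tau\rfloor$, and give each grid point mass $\tau/d$. Let every objective be $ay$, with $\Pr(y=1\mid x)=(1-\eta1_V(x))/2$.

Choose a reported pair with $u\preceq\frac\tau2(1-\eta)\mathbf 1$. Its predictor is some $h_{V'}$. If the report is correct, (2.11) gives $\eta(1-|V\cap V'|/d)\le10\alpha$, so $|V\cap V'|\ge d/2$. As in (b),
$$mn\tau\eta^2\ge\tfrac d4\ln(R/4)-\ln2\ge c\,d\ln(1/\tau).\qquad\square$$

#### 2.2.4 Two-Sided Bounds

**Proof of Theorem 2.4**

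We follow the symmetrization of [4, 5], with a sharper variance estimate. In this proof $N=mn$, and $\hat P'$ is an independent copy of $\hat P$.

For fixed $f$,
$$\mathbb E\|\hat P'f-Pf\|_2^2\le\|Pf\|_1/N\le\sqrt k\,\|Pf\|_2/N.$$
Since $N\alpha^2\nu\ge8\sqrt k$, Chebyshev's inequality gives $\|\hat P'f-Pf\|_2\le\frac\alpha4(\|Pf\|_2+\nu)$ with probability at least $1/2$. If also $d_\nu[\hat Pf,Pf]>\alpha$, then $d_\nu[\hat Pf,\hat P'f]>3\alpha/5$.

Take an $\alpha\nu/8$-cover for $Q=(\hat P+\hat P')/2$, and let $f'$ be a member nearest to $f$. Replacing $f$ by $f'$ changes the numerator and the denominator of $d_\nu$ by at most $\alpha\nu/4$ each. Hence
$$\|\hat Pf'-\hat P'f'\|_2>\tfrac\alpha5(\|b\|_2+\nu),\qquad b=2Qf'.\tag{2.13}$$

Swapping corresponding examples at random leaves $Q$ unchanged. It turns $N(\hat Pf'-\hat P'f')$ into $\sum_j\sigma_jv_j$, where
$$\sum_j\|v_j\|_2^2\le N\|b\|_1\le N\sqrt k\,\|b\|_2.$$
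Pinelis's inequality [13, Theorem 3.5] states that
$$\Pr\Big(\big\|\textstyle\sum_j\sigma_jv_j\big\|_2>t\Big)\le2\exp\Big(-t^2\big/\big(2\textstyle\sum_j\|v_j\|_2^2\big)\Big).$$
Since $(\|b\|_2+\nu)^2\ge4\nu\|b\|_2$, the event (2.13) has probability at most $2\exp(-N\alpha^2\nu/(13\sqrt k))$ for each member of the cover. Sum over the cover, and multiply by 2 to account for the Chebyshev step. □

### 2.3 Discussion

In the Euclidean metric of [4], the cost of $k$ objectives in binary classification is a factor of order $\sqrt k$, with no accompanying logarithm. The tasks share this cost, down to a constant number of examples each. Empirically efficient learning pays a further factor $\ln(\sqrt k/\nu)$ on the dimension term.

In the maximum norm with $\nu\le1/k$, the first $d$ objectives change the sample size only by a constant factor. Beyond that, the dimension term grows as $d\ln(k/d)$.

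## 3 Related Work

**Multi-task learning.** The bound of [4] extends Baxter's scalar bound [5]. Aliakbarpour et al. [2] bound the total sample size for one objective and additive accuracy through the VC dimension of the task-indexed class. That dimension is our $d$.

**Multi-objective learning.** Súkeník and Lampert [16] transfer any scalar uniform convergence bound to the tradeoff surface by a union bound over objectives. Li, Long and Srinivasan [9] proved the optimal scalar bound for $d_\nu$. For one task, combining them gives
$$O\Big(\frac{k^{1/p}}{\alpha^2\nu}\Big(d\ln\big(e+k^{1/p}/\nu\big)+\ln\frac k\delta\Big)\Big)$$
examples. This is the best earlier bound we know for Definition 1.2. Wegel et al. [17] study additive accuracy for families of scalarizations, with a separate distribution for each objective.

**Optimal single-objective learning.** Hanneke, Larsen and Zhivotovskiy [7] showed that proper learners lose a logarithm. Theorem 2.3(c) is their phenomenon in our setting. They also obtained nearly optimal rates by treating regions of agreement and disagreement separately.

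The closest result to ours is that of Mathiasen, Qian and Zhivotovskiy [11]. For $k=m=1$ and the zero-one loss, they attain the optimal rate through a leave-one-out analysis. Their learner is deterministic and needs no accuracy parameter, and we claim no improvement in that case.

The analysis of overlapping errors behind Lemma 2.7 was developed in [15, 1, 14]. Constant-factor guarantees for one objective, of the kind our fallback provides, appear in [3]. The new step here is the repair of every hypothesis through nested cells measured by the fallback's loss. It lets one event control the whole surface.

## 4 Conclusion

For binary classification, we have determined the sample complexity of the tradeoff surface in the Euclidean setting of [4], up to universal constants. For small $\nu$, we have done so in every $\ell_p$ norm.

### 4.1 Limitations

The learner uses randomized predictors and is not claimed to be computationally efficient. The lower bounds are worst cases over classes and losses. With more than two predictions, Theorem 2.1 needs an additional term, which is dominated when $\alpha^2\ln(e+k^{1/p}/\nu)\le1$. For real-valued predictions, only Theorem 2.4 applies.

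### 4.2 Future Work

We have not determined the optimal rate when $p$ is unbounded and $\nu>k^{1/p-1}$. We also do not know whether the double logarithm in Corollary 2.2 is necessary.
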